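# ON THE COST OF INSURING THE AGGREGATE LOSS UNDER MODEL UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study risk sharing among parties who use a common, but arbitrary, set of probability models. We prove that every allocation of uniformly integrable losses can be replaced by increasing functions of the aggregate loss, while multiplying each worst-case stop-loss premium of each party by at most $e$. This constant is best possible, already for Bernoulli losses with known marginals and unknown dependence.

We then compare individual insurance with a pool whose cover and shares depend on the aggregate loss only. Assume sublinear functionals that respect the worst-case stop-loss order, and no budget constraints. Then the pool carries at most $e$ times the individual risk. The factor is $e/(e-1)$ for a common risk functional and expected value pricing. It is $4/3$ for known marginals, a common worst-case concave distortion risk measure and a premium of the same kind. All three constants are sharp. Under binding budgets there is no finite bound.

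2020 *Mathematics Subject Classification*: 91G05, 60E15.
*Key words and phrases*: comonotone improvement, optimal reinsurance, model uncertainty, stop-loss order.

## 1. Introduction

The principle that losses should first be added up and then shared goes back to Borch (1962). Together with Arrow (1963) it leads to stop-loss contracts on the aggregate loss. Its modern form is the comonotone improvement theorem of Landsberger and Meilijson (1994); see also Ludkovski and Rüschendorf (2008) and Blier-Wong and Lauzier (2026). For integrable $K_1,\dots,K_n$ with sum $S$, this theorem provides increasing functions $f_j$ that add up to the identity and satisfy

$$\mathbf E(f_j(S)-t)_+\le \mathbf E(K_j-t)_+,\qquad t\in\mathbb R. \tag{1.1}$$

The theorem concerns a single probability model. Under ambiguity, comonotonicity of efficient allocations is known for special structures (Chateauneuf et al. (2000), Strzalecki and Werner (2011)). Other work prescribes the form of the contracts in advance, either risk by risk (Cheung et al. (2014)) or comonotone with the aggregate (Bernard et al. (2026)).

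Kiesel and Rüschendorf (2013), cited below as [KR], ask whether insurance takers should buy cover separately or jointly for their aggregate loss. They do not assume law invariance, and their Theorem 4.3 asserts that under subadditive pricing cooperation never increases the total risk. We show that this fails in that generality, even when the only uncertainty concerns the dependence between the losses. Our aim is to determine how much can be lost.

Let $\mathcal P$ be any non-empty set of probability measures on $(\Omega,\mathcal F)$, and put $\mathcal E X:=\sup_{P\in\mathcal P}\mathbf E_PX$. We work in the vector space $\mathcal X$ of random variables with $\mathcal E(|X|-t)_+\to0$ as $t\to\infty$. Its positive cone is $\mathcal X_+$. The *worst-case stop-loss order* is defined by

$$U\preceq V\quad:\Longleftrightarrow\quad \mathcal E(U-t)_+\le\mathcal E(V-t)_+\ \text{ for all } t\in\mathbb R.$$

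Monotonicity is always meant in the weak sense. A *sharing rule* on $\mathbb R$ or $\mathbb R_+$ is a tuple of increasing self-maps of that set whose sum is the identity. Its components are necessarily 1-Lipschitz. The set $\mathcal I$ of *contracts* consists of all Borel functions $I$ on $\mathbb R_+$ with $0\le I(x)\le x$.

Our main result is that for all $K_1,\dots,K_n\in\mathcal X$ with sum $S$ there is a sharing rule with

$$\mathcal E(f_j(S)-t)_+\le e\,\mathcal E(K_j-t)_+,\qquad t\in\mathbb R,\ j=1,\dots,n. \tag{1.2}$$

No smaller constant works for all $n$ and $\mathcal P$.

For the problem of [KR] we consider sublinear functionals that are either $\preceq$-monotone or, when the marginals are known, worst cases of stop-loss monotone law invariant functionals. Suppose that there are no budget constraints, and that both the cover and the shares of the pool are functions of the aggregate loss. The supremum of the ratio of pooled to individual risk is then as follows.

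| Risk functionals | Pricing rule | Supremum |
|---|---|---|
| possibly different | any in the class | $e$ |
| common | worst-case expected value | $e/(e-1)$ |
| common worst-case concave distortion, known marginals | worst-case concave distortion | $4/3$ |

The closest quantitative result that we know of comes from interpolation theory. For non-negative losses, and without monotonicity of the $f_j$, the weaker conclusion $f_j(S)\preceq CK_j$ is a statement of $K$-divisibility type (Brudnyi and Krugljak (1991)). For Banach lattices Cwikel (2003) obtained the constant $4$. Such a conclusion inflates amounts, including the maximal loss. In (1.2) the thresholds stay fixed, so maximal losses do not grow and exponential moments remain controlled.

The logarithmic averaging and the harmonic weights in our proofs are adapted from randomized online bidding (Chrobak et al. (2008)) and from the ski rental problem (Karlin et al. (1994)).

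Section 2 treats one risk holder and one insurer, and Section 3 proves (1.2). Section 4 establishes the three ratios and the sharpness of (1.2). The extremal portfolios and an auxiliary lemma are given in the appendices.

## 2. One risk holder and one insurer

Let a loss $S=K+R$ be split into a retention $K$ and a cover $R$, which may depend on more information than $S$. We want to replace $R$ by a contract on $S$.

### 2.1. A mixture of deductibles

LEMMA 2.1. *Let $U,V\in\mathcal X_+$ and $C\ge1$. If $\mathcal E(U-t)_+\le C\,\mathcal E(V-t)_+$ for all $t\ge0$, then this holds for all real $t$, and $U\preceq CV$.*

*Proof.* For $t\ge0$ we have $C(V-t)_+\le(CV-t)_+$. For $t<0$ both claims follow from $\mathcal EU\le C\,\mathcal EV$. ∎

THEOREM 2.2. *Let $K,R\in\mathcal X_+$, $S=K+R$ and $C>1$. There is a convex contract $I\in\mathcal I$ such that*

$$\mathcal E(S-I(S)-t)_+\le C\,\mathcal E(K-t)_+,\qquad t\in\mathbb R, \tag{2.1}$$

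$$\mathcal E I(S)\le C\log\frac{C}{C-1}\cdot\mathcal ER. \tag{2.2}$$

*For $C=e/(e-1)$ the two factors coincide.*

*Proof.* Put $r:=\mathcal ER$. If $r=0$, take $I=0$. Otherwise let $\chi(x):=\mathcal E(K-x)_++r$. This function is continuous, decreases to $r$, and dominates $\mathcal E(S-x)_+$. For $0<z<1$ and $y\ge0$ define

$$d(z):=\min\Big\{x\ge0:\ \chi(x)\le\frac{Cr}{C-1+z}\Big\},\qquad I(y):=\int_0^1(y-d(z))_+\,dz.$$

Then $\mathcal EI(S)\le\int_0^1 Cr(C-1+z)^{-1}dz$, which is (2.2).

The retention $f:=\mathrm{id}-I$ is increasing and concave, with $f(0)=0$. Since $d(z)\le x$ is equivalent to $z\le1-C+Cr/\chi(x)$, its right derivative satisfies $f'(x)\le C(1-r/\chi(x))$. Hence

$$\mathcal E(f(S)-f(x))_+\le f'(x)\chi(x)\le C\,\mathcal E(K-x)_+\le C\,\mathcal E(K-f(x))_+ .$$

This proves (2.1) for $t$ in the range of $f$. For larger $t$ the left side of (2.1) vanishes, and negative $t$ are covered by Lemma 2.1. ∎

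### 2.2. Optimality of the trade-off

PROPOSITION 2.3. *For every $C>1$, the factor in (2.2) is the smallest one that can be guaranteed together with (2.1), even if all $I\in\mathcal I$ are allowed.*

*Proof.* Take the portfolio of Appendix A with $m=\lceil dC/(C-1)\rceil$ classes, where $d\in\mathbb N$, and with $\mu_j=1/m$. Let $R$ be the total loss of the classes $1,\dots,d$, so that $\mathcal ER=d/m$.

Suppose that $I$ satisfies (2.1). For $t=\sum_{j>k}N_j\le N_k/L$ we have $\mathcal E(K-t)_+\le(k-d)_+/m$. By Lemma A.1, some $P\in\mathcal P$ has $P(S=N_k)\ge k/(mN_k)$. The retained fractions $a_k$ of (A.2) therefore satisfy

$$a_k\le C(1-d/k)_++1/L.$$

Now (A.1) with all $w_k=1/m$ gives

$$\frac{\mathcal EI(S)}{\mathcal ER}\ge\frac1d\sum_{k=1}^m\big(1-C(1-d/k)_+\big)_+-\frac m{dL}.$$

Let $L\to\infty$ and then $d\to\infty$. The right side tends to

$$1+\int_1^{C/(C-1)}\Big(1-C+\frac Cv\Big)dv=C\log\frac C{C-1}.\qquad∎$$

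## 3. Several risk holders

We now control all stop-loss premiums of all parties at once. The aggregate loss is cut into thin layers, indexed by the stop-loss premium $v$ at their attachment point. The owner of layer $v$ starts to pay earlier, at the level where the stop-loss premium is $ev$, but never pays more than the width of the layer. The main step is to show that these payments cover the loss.

### 3.1. Non-negative allocations

Let $K_1,\dots,K_n\in\mathcal X_+$ have sum $S$, and write $\psi_j(t):=\mathcal E(K_j-t)_+$. The first lemma combines the stop-loss envelope (cf. Mao et al. (2023)) with the classical comonotone bound.

LEMMA 3.1. *There are an integrable random variable $G\ge0$ on $(0,1)$ and a sharing rule $(\varphi_j)$ on $\mathbb R_+$, both determined by $\psi_1,\dots,\psi_n$, such that for $t\ge0$*

$$\mathbf E(\varphi_j(G)-t)_+=\psi_j(t),\qquad \mathcal E(S-t)_+\le\psi(t):=\mathbf E(G-t)_+. \tag{3.1}$$

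*Proof.* Each $\psi_j$ is convex and 1-Lipschitz, and decreases to zero. Minus its right derivative on $\mathbb R_+$ is therefore the survival function of a law on $\mathbb R_+$ with stop-loss transform $\psi_j$. Let $G_j$ be the quantile function of this law, and put $G:=\sum_jG_j$.

The origin and the points $(G_1(u),\dots,G_n(u))$ form a chain in $\mathbb R^n_+$. On this chain the $j$th coordinate is an increasing 1-Lipschitz function $\varphi_j$ of the coordinate sum. Extend $\varphi_j$ by continuity, linearly across gaps, and with slope $1/n$ beyond the supremum of $G$. Then $G_j=\varphi_j(G)$ and

$$\mathcal E(S-t)_+\le\sum_j\psi_j(\varphi_j(t))=\mathbf E\sum_j(\varphi_j(G)-\varphi_j(t))_+=\psi(t).\qquad∎$$

Assume that $b:=\operatorname{ess\,sup}G\in(0,\infty]$, and let $D:=[0,b]\cap\mathbb R$. The function $\psi$ maps $[0,b)$ bijectively onto $(0,\psi(0)]$. Define

$$q(v):=\min\{x\ge0:\psi(x)\le v\},\qquad v>0.$$

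Then $q$ is convex and decreasing, vanishes on $[\psi(0),\infty)$, and satisfies $q(\psi(x))=x$ for $0\le x<b$. With $q'$ denoting the right derivative, the payment of layer $v$ at the loss $y$ is

$$\lambda(v,y):=\min\Big\{|q'(v)|,\ \frac{(y-q(ev))_+}{v}\Big\}.$$

Since $\psi(q(ev))\le ev$, (3.1) gives

$$\mathcal E\,\lambda(v,S)\le e\qquad\text{for all }v>0. \tag{3.2}$$

LEMMA 3.2. *For every $y\in D$ we have $\int_0^\infty\lambda(v,y)\,dv\ge y$.*

*Proof.* As $\lambda$ increases in $y$, we may assume $y<b$. Then $y=q(w)$ with $w=\psi(y)>0$. Let $\nu$ be the measure on $(0,\psi(0)]$ with $\nu((v,\infty))=|q'(v)|$, so that $q(v)=\int(z-v)_+\,\nu(dz)$.

For fixed $v$, the difference $(z-w)_+-(z-ev)_+$ does not change sign as $z$ varies. Thus

$$(q(w)-q(ev))_+=\int(\min\{ev,z\}-w)_+\,\nu(dz).$$

A minimum of two integrals dominates the integral of the minimum. By Tonelli's theorem it therefore suffices to show that, for $z>w$,

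$$\int_0^z\min\Big\{1,\frac{(\min\{ev,z\}-w)_+}{v}\Big\}\,dv\ge z-w. \tag{3.3}$$

By scaling we may take $z=1$. Put $s:=1-w\in(0,1)$.

If $s\le1/e$, the integrand equals $s/v$ on $[1/e,1]$. This interval alone contributes $s$.

If $s>1/e$, then $w/(e-1)<1/e$. The integrand equals $1$ on $[w/(e-1),s]$ and $s/v$ on $[s,1]$. The integral is thus at least

$$s+\Big(s\log\frac1s-\frac{1-s}{e-1}\Big).$$

The bracket is concave in $s$ and vanishes at $s=1/e$ and $s=1$, so it is non-negative. ∎

THEOREM 3.3 (Comonotone sharing under model uncertainty). *For $K_1,\dots,K_n\in\mathcal X_+$ with sum $S$, there is a sharing rule $(f_j)$ on $\mathbb R_+$ satisfying (1.2). It can be chosen to depend only on the functions $\psi_1,\dots,\psi_n$.*

*Proof.* If $G=0$, then $S=0$ almost surely under every $P\in\mathcal P$, and any rule will do. Otherwise choose non-negative Borel versions of the derivatives $\varphi_j'$ with sum $1$, and set

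$$F_j(y):=\int_0^{\psi(0)}\varphi_j'(q(v))\,\lambda(v,y)\,dv,\qquad y\in D.$$

These functions are increasing and vanish at $0$. They are also finite and continuous, by dominated convergence. Indeed, $\lambda\le|q'|$, and $|q'|$ is integrable if $b<\infty$. If $b=\infty$ and $y\le y_0$, then $\lambda(v,y)=0$ for $v\le\psi(y_0)/e$, and $|q'|$ is integrable away from zero.

Fix $x\in[0,b)$. The substitutions $s=q(v)$ and $v=\psi(s)$ give

$$\int_{\psi(x)}^{\psi(0)}\varphi_j'(q(v))\,|q'(v)|\,dv=\varphi_j(x),$$

$$\int_0^{\psi(x)}\varphi_j'(q(v))\,dv=\int_x^b\varphi_j'(s)\,\mathbf P(G>s)\,ds=\psi_j(\varphi_j(x)).$$

By (3.1), $S\in D$ almost surely under every $P\in\mathcal P$. The first identity and $\lambda\le|q'|$ imply

$$(F_j(S)-\varphi_j(x))_+\le\int_0^{\psi(x)}\varphi_j'(q(v))\,\lambda(v,S)\,dv.$$

Take expectations, and use (3.2) and the second identity. For $t=\varphi_j(x)$ we obtain

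$$\mathcal E(F_j(S)-t)_+\le e\,\psi_j(t). \tag{3.4}$$

Any other $t\ge0$ exceeds $\varphi_j(x)$ for all $x<b$. For such $t$ the left side of (3.4) is at most $e\psi_j(\varphi_j(x))\le e\psi(x)$, which tends to zero as $x\uparrow b$. Hence (3.4) holds for all $t\ge0$.

It remains to remove the surplus. Since $\lambda(v,\cdot)=0$ for $v\ge\psi(0)$, Lemma 3.2 shows that $F:=\sum_jF_j$ satisfies $F(y)\ge y$ on $D$. Therefore

$$\xi(y):=\min\{s\ge0:F(s)=y\}$$

is well defined and increasing on $D$, with $\xi(y)\le y$. The functions $f_j:=F_j\circ\xi$ are increasing, add up to the identity, and satisfy $f_j\le F_j$. Continue them with slope $1/n$ beyond $b$. Now (3.4) and Lemma 2.1 yield (1.2). ∎

### 3.2. General allocations

THEOREM 3.4. *For $K_1,\dots,K_n\in\mathcal X$ with sum $S$, there is a sharing rule on $\mathbb R$ satisfying (1.2).*

*Proof.* For $N\in\mathbb N$, apply Theorem 3.3 to the variables $(K_j+N)_+$, whose sum is at least $S+nN$. Continue the resulting rule $(h_j^N)$ with slope $1/n$ to the negative axis, and put $f_j^N(s):=h_j^N(s+nN)-N$. This is a sharing rule on $\mathbb R$. By monotonicity it satisfies (1.2) for $t\ge-N$.

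Choose $P\in\mathcal P$ and $s_0$ with $P(S\ge s_0)\ge1/2$. Taking $t=0$ gives $f_j^N(s_0)\le2e\,\mathcal E(K_j)_+$. As these $n$ numbers add up to $s_0$, they are bounded in $N$. The $f_j^N$ are 1-Lipschitz, so a subsequence converges pointwise to a sharing rule. Fatou's lemma, applied under each model, gives (1.2). ∎

REMARKS 3.5. (a) For $0<u\le1$ define the robust expected shortfall

$$\mathrm{ES}_u(U):=\inf_{t\in\mathbb R}\{t+u^{-1}\mathcal E(U-t)_+\}.$$

Then (1.2) implies $\mathrm{ES}_{eu}(f_j(S))\le\mathrm{ES}_u(K_j)$ for $u\le1/e$.

(b) Let $X_1,\dots,X_n\ge0$ have known integrable marginals. Theorem 3.3 gives one rule, computed from these marginals, such that under *every* dependence structure

$$\mathbf E\,\Phi(f_j(X_1+\dots+X_n))\le e\,\mathbf E\,\Phi(X_j)$$

for all increasing convex $\Phi\ge0$. This follows by writing $\Phi-\Phi(0)$ as a mixture of stop-loss functions. In particular, $L^p$-norms grow by at most the factor $e^{1/p}$. The entropic risk $\gamma\log\mathbf E\exp(\cdot/\gamma)$ grows by at most $\gamma$.

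(c) The rule $(\varphi_j)$ is the quantile rule of Denuit et al. (2022). It admits no such bound. To see this, take two classes in Appendix A with $\mu_2>\mu_1/N_1$. The rule charges the first unit of loss to the member of class 2, whose own expected loss is $\mu_2$. By Lemma A.1 his expected payment can reach $\mu_1+\mu_2$.

## 4. How much cooperation can cost

Let $X_1,\dots,X_n\in\mathcal X_+$ be the losses of $n$ insurance takers, and let $S$ be their sum. The takers have risk functionals $\varrho_i$, and the insurer has a pricing rule $\pi$. As in [KR], the premium enters the risk functional. We compare

$$V_{\rm ind}:=\sum_{i=1}^n\inf_{I_i\in\mathcal I}\varrho_i\big(X_i-I_i(X_i)+\pi(I_i(X_i))\big)$$

with

$$V_{\rm coop}:=\inf\Big\{\sum_{i=1}^n\varrho_i(Y_i):\ I\in\mathcal I,\ Y_i\in\mathcal X,\ \sum_{i=1}^nY_i=S-I(S)+\pi(I(S))\Big\}.$$

Only contracts with finite premium are admitted. We write $V_{\rm agg}$ for the second infimum when the $Y_i$ must also be functions of $S$. Clearly $V_{\rm coop}\le V_{\rm agg}$. For a common sublinear $\varrho$, equal shares are optimal and the two values agree. Budget constraints are absent except in Example 4.7.

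Some agreement between the parties about the models is indispensable.

EXAMPLE 4.1. Let $\Omega=\{1,2\}$, and let $X_i$ be the indicator of $\{i\}$. Put $\varrho_i(U)=\mathbf E_PU_+$ and $\pi(U)=\mathbf E_QU_+$, where $P\{1\}=Q\{2\}=\varepsilon$. If only the second taker buys cover, and buys it in full, the total risk is $2\varepsilon$. But $S\equiv1$, so $V_{\rm coop}=1$.

These functionals satisfy the assumptions of [KR], and budgets equal to $1$ do not bind. The example thus contradicts Theorem 4.3 there. The gap is in the proof of their Proposition 4.2, since $\sum_iI_i(X_i)$ need not be a function of $S$. For a single model and stop-loss monotone functionals, conditioning on $S$ repairs that step.

We say that the *marginals are known* if the law of each $X_i$ is the same under all $P\in\mathcal P$.

DEFINITION 4.2. A sublinear functional $\varrho:\mathcal X\to(-\infty,\infty]$ with $\varrho(0)=0$ is *robust* if one of the following holds.

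- (a) It is monotone with respect to $\preceq$.
- (b) The marginals are known, and $\varrho(U)=\sup_{P\in\mathcal P}\varrho_0(P\circ U^{-1})$. Here $\varrho_0$ is a law invariant sublinear functional on $L^1(0,1)$ that preserves the ordinary stop-loss order.

These cases correspond to the model aggregation and worst-case approaches of Mao et al. (2023). Type (a) contains $\mathcal E$, the functionals $\mathrm{ES}_u$, and their positive combinations and suprema.

LEMMA 4.3. *Let $\varrho$ be robust and $U,V_1,\dots,V_n\in\mathcal X_+$, where $V_i$ is a function of $X_i$. If $U\preceq\sum_iV_i$, then $0\le\varrho(U)\le\sum_i\varrho(V_i)$.*

*Proof.* Non-negativity and case (a) are immediate. In case (b), apply Lemma 3.1 to the $V_i$. Under each $P$, the variable $U$ is below $G$ in the stop-loss order. Moreover $G=\sum_i\varphi_i(G)$, and $\varphi_i(G)$ has the law of $V_i$. Subadditivity of $\varrho_0$ gives the claim. ∎

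### 4.1. Different risk functionals

THEOREM 4.4. *Let $\varrho_1,\dots,\varrho_n$ and $\pi$ be robust. For any individual covers $R_i=I_i(X_i)$ with finite premiums, there are $I\in\mathcal I$ and increasing functions $Y_i$ of $S$, with sum $S-I(S)+\pi(I(S))$, such that*

$$\pi(I(S))\le e\sum_{i=1}^n\pi(R_i),\qquad \varrho_i(Y_i)\le e\,\varrho_i(X_i-R_i+\pi(R_i))\quad\text{for every } i.$$

*In particular $V_{\rm coop}\le V_{\rm agg}\le eV_{\rm ind}$.*

*The constant $e$ cannot be lowered, uniformly in $n$, either in the bound for $V_{\rm agg}$ or in (1.2). This holds already for Bernoulli losses with known marginals.*

*Proof.* Apply Theorem 3.3 to the $n+1$ variables $X_1-R_1,\dots,X_n-R_n,\sum_iR_i$, and put $I:=f_{n+1}$. Lemmas 2.1 and 4.3 give the bound for the premium. We can therefore write $\pi(I(S))=\sum_ip_i$ with $0\le p_i\le e\pi(R_i)$. Then

$$Y_i:=f_i(S)+p_i\preceq e\,(X_i-R_i+\pi(R_i)),$$

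and Lemma 4.3 applies again.

*Sharpness.* In Appendix A take $\mu_1=2\mu$ and $\mu_2=\dots=\mu_m=\mu$, where $\mu:=1/(2m(m+1))$. Let $L>3m$. Then $M_l=(l+1)\mu$, and $P(S>0)\le1/(2m)$ for all $P\in\mathcal P$. Put $\pi:=2m\,\mathcal E$, and give the members of class $j$ the functional

$$\varrho^{(j)}(U):=(1-\varepsilon_j)\,\mathrm{ES}_{j/(2m)}(U)+\varepsilon_j\max U,\qquad\varepsilon_j:=\frac1{LN_j}.$$

It is cash invariant and of type (a). With $H_m:=\sum_{k=1}^m1/k$, buying no insurance shows

$$V_{\rm ind}\le\sum_i\varrho_i(X_i)\le\frac{H_m+1}{m+1}+\frac mL. \tag{4.1}$$

Consider any arrangement admitted in $V_{\rm agg}$. Add up the shares within each class and subtract their values at $S=0$. By subadditivity and cash invariance, the total risk is at least

$$T:=\pi(I(S))+\sum_{j=1}^m\varrho^{(j)}(g_j(S))$$

for some real functions $g_j$ with $g_j(0)=0$ and $I+\sum_jg_j=\mathrm{id}$. All terms of $T$ are non-negative. Since $0$ is a $(1-j/(2m))$-quantile of $g_j(S)$ under every model,

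$$\mathrm{ES}_{j/(2m)}(g_j(S))\ge\frac{2m}j\,\mathcal E\,g_j(S)_+ .$$

Put $a_{0k}:=I(N_k)/N_k$ and $a_{jk}:=g_j(N_k)_+/N_k$, so that $\sum_{j=0}^ma_{jk}\ge1$.

For fixed $j\ge1$, let $w_k:=e\mu j/(k+1)$ for $k\ge j$, and $w_k:=0$ otherwise. These weights satisfy the hypothesis of Lemma A.1, because $e\log x\le x$ gives

$$\sum_{k=j}^lw_k\le e\mu j\log\frac{l+1}j\le(l+1)\mu .$$

Hence (A.1) yields

$$\mathrm{ES}_{j/(2m)}(g_j(S))\ge\frac e{m+1}\sum_{k=j}^m\frac{a_{jk}}{k+1},\qquad \pi(I(S))\ge\frac e{m+1}\sum_{k=1}^m\frac{a_{0k}}{k+1},$$

where the second inequality uses the weights for $j=1$.

Suppose that $T\le3$. For $k<j$ we have $\varepsilon_jN_k\ge L$, so the maximum term forces $a_{jk}\le3/L$. Thus $\sum_{j=0}^ka_{jk}\ge1-3m/L$, and summation gives

$$T\ge\Big(1-\frac1L\Big)\Big(1-\frac{3m}L\Big)\frac{e\,(H_{m+1}-1)}{m+1}. \tag{4.2}$$

For $T>3$ this is trivial, so (4.2) bounds $V_{\rm agg}$ from below. The quotient of the bounds (4.2) and (4.1) tends to $e$ as first $L\to\infty$ and then $m\to\infty$.

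Finally, suppose that (1.2) held for the allocations $K_i=X_i$ of these portfolios with a constant $C\in[1,e)$. Replacing negative shares by zero and reducing the others proportionally preserves that bound. Lemma 2.1 would then give $V_{\rm agg}\le C\sum_i\varrho_i(X_i)$, contradicting (4.1) and (4.2). ∎

### 4.2. A common risk functional

Here $V_{\rm coop}=V_{\rm agg}$, so the following bounds are sharp for the free redistribution considered in [KR].

THEOREM 4.5. *Let all takers use the same robust functional $\varrho$, and let $\pi=\theta\,\mathcal E$ with $\theta\ge1$. Then*

$$V_{\rm coop}\le\frac e{e-1}\,V_{\rm ind},$$

*and the constant is best possible in this class.*

*Proof.* Given individual covers $R_i$, apply Theorem 2.2 with $R=\sum_iR_i$ and $C=e/(e-1)$. Then $\pi(I(S))\le C\sum_i\pi(R_i)$, and Lemma 2.1 gives

$$S-I(S)+\pi(I(S))\preceq\sum_iC\,(X_i-R_i+\pi(R_i)).$$

Lemma 4.3 yields the bound.

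*Sharpness.* In Appendix A take $m\ge2$ and $\mu_j=1/m$. Put

$$u_k:=\frac k{mN_k},\qquad Z:=\sum_{k=1}^m\frac1{N_k}\le2,\qquad\varrho:=\frac1Z\sum_{k=1}^m\frac{\mathrm{ES}_{u_k}}{N_k},\qquad\theta:=\frac mZ .$$

The functional $\varrho$ is cash invariant and of type (a).

Let $I\in\mathcal I$. By Lemma A.1, for each $k$ some model has $P(S=N_k)\ge u_k$. Hence $\varrho(S-I(S))\ge Z^{-1}\sum_ka_k$. By (A.1) with all $w_k=1/m$, we also have $\pi(I(S))\ge Z^{-1}\sum_k(1-a_k)$. Therefore $V_{\rm coop}\ge m/Z$.

Acting individually, class $j$ has total risk $1/Z$ under full insurance. Without insurance its total risk is at most

$$\frac1Z\sum_{k=1}^m\min\Big\{\frac{N_j}{N_k},\frac1k\Big\}\le\frac1Z\Big(\frac1L+\sum_{k=j}^m\frac1k\Big).$$

Consequently

$$\frac{V_{\rm ind}}{V_{\rm coop}}\le\frac1L+\frac1m\sum_{j=1}^m\min\Big\{1,\sum_{k=j}^m\frac1k\Big\}.$$

As $L,m\to\infty$, the right side tends to $\int_0^1\min\{1,\log(1/x)\}\,dx=1-1/e$. ∎

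By a *distortion* we mean a continuous, increasing, concave function $h$ on $[0,1]$ with $h(0)=0$. Let $\varrho_h$ be the worst case over $\mathcal P$ of the Choquet integral with respect to $h\circ P$. For $U\ge0$ this reads

$$\varrho_h(U)=\sup_{P\in\mathcal P}\int_0^\infty h(P(U>t))\,dt.$$

THEOREM 4.6. *Assume that the marginals are known, that all $\varrho_i=\varrho_h$, and that $\pi=\varrho_g$, for distortions $h,g$ with $h(1)=1$. Then*

$$V_{\rm coop}\le\tfrac43V_{\rm ind},$$

*and the constant is best possible, even for expected value pricing. If the $X_i$ are comonotone under some $P\in\mathcal P$, then also $V_{\rm ind}\le V_{\rm coop}$.*

*Proof.* We use standard properties of concave distortion integrals under a fixed model (cf. Assa (2015)). They are subadditive and comonotone additive. Moreover, for increasing Lipschitz $f$ with $f(0)=0$ and $U\ge0$,

$$\int_0^\infty h(P(f(U)>t))\,dt=\int_0^\infty f'(x)\,h(P(U>x))\,dx. \tag{4.3}$$

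Let $\ell:=\min\{h,g\}$. Let $G$ be the comonotone sum of the marginals, with survival function $\bar F$ and essential supremum $b$. By subadditivity, the risk of taker $i$ is at least $\varrho_\ell(X_i)$. By (4.3), this value is reached by ceding exactly the layers on which $g<h$. Hence

$$V_{\rm ind}=\int_0^b\ell(\bar F(x))\,dx.$$

The same subadditivity argument, applied to $S$ under a comonotone model, proves the last assertion.

For $x\in[0,b)$, let $\sigma(x)$ be the left derivative of $\ell$ at $\bar F(x)$, and put $c(x):=\ell(\bar F(x))-\sigma(x)\bar F(x)\ge0$. By concavity, $\sigma$ increases and $c$ decreases. Define

$$\eta(x):=\inf\{s\ge\sigma(x):\ h(z)\le c(x)+sz\ \text{ for all }z\in[0,1]\}\in[0,\infty],$$

and define $\gamma$ in the same way from $g$. Both functions are increasing.

Along some sequence increasing strictly to $\bar F(x)$, the function $\ell$ coincides with one of $h,g$. The line $c(x)+\sigma(x)z$ is then the left tangent of that function at $\bar F(x)$, and so dominates it. Thus $\min\{\eta,\gamma\}=\sigma$.

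Take $\alpha,\beta,a$ from Lemma B.1. Put $a:=1$ beyond $b$, and let $I(y):=\int_0^y(1-a(x))\,dx$. For $x<b$ and $z\in[0,1]$,

$$a\,h(z)\le ac+\alpha z,\qquad(1-a)\,g(z)\le(1-a)c+\beta z .$$

By Lemma 3.1, every $P\in\mathcal P$ satisfies $S\le b$ almost surely and $\int_t^bP(S>x)\,dx\le\int_t^b\bar F\,dx$ for $0\le t<b$. Since $\alpha$ is non-negative and increasing, it follows that $\int_0^b\alpha(x)P(S>x)\,dx\le\int_0^b\alpha\bar F\,dx$. The same holds for $\beta$. Now (4.3) yields

$$\varrho_h(S-I(S))+\varrho_g(I(S))\le\int_0^b\big(c+\tfrac43\sigma\bar F\big)\,dx\le\tfrac43V_{\rm ind}.$$

*Sharpness.* In Appendix A take $m=2$ and $\mu_1=\mu_2=1/2$, and let

$$g(z)=2z,\qquad h(z)=(1-1/L)\,z+L^{-1}\min\{1,2L^2z\}.$$

Insuring class 1 in full and leaving class 2 uninsured gives $V_{\rm ind}\le3/2+1/L$.

For $I\in\mathcal I$ put $r:=\varrho_h(S-I(S))$. Lemma A.1 with $w=(0,1)$ gives $r\ge a_2$. With $w=(1/2,1/2)$ it gives $r\ge La_1$ and $\pi(I(S))\ge2-a_1-a_2$. Thus $(1+1/L)\,r+\pi(I(S))\ge2$, and so $V_{\rm coop}\ge2/(1+1/L)$. Letting $L\to\infty$ gives the ratio $4/3$. ∎

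The contracts above may cost more than the individual premiums together. If the pool must respect the sum of the individual budgets, as in [KR], no finite bound remains.

EXAMPLE 4.7. In Appendix A take $m=2$, $\delta=1/L$, $\mu_1=\delta$ and $\mu_2=\delta^2$. Let $\pi=\mathcal E$, and let all takers use $\varrho=(1-\delta)\mathrm{ES}_{\delta+\delta^2}+\delta\max$. Each member of class 1 has the budget $\pi(X_i)$, and the member of class 2 has none. The individual value is at most $3\delta$.

A joint contract within the budget $\delta$ satisfies $\delta(1-a_1)+\delta^2(1-a_2)\le\delta$ by (A.1). Since $N_1=\delta^{-2}$, this means $\delta N_1a_1\ge1-a_2$. Lemma A.1 with $w=(0,\delta+\delta^2)$ now gives

$$\varrho(S-I(S))\ge(1-\delta)a_2+\delta N_1a_1\ge1-\delta .$$

The ratio of the two values is therefore unbounded as $\delta\to0$.

One case is not settled here. For general robust functionals with free redistribution, Theorems 4.4 and 4.5 place the supremum of $V_{\rm coop}/V_{\rm ind}$ in $[e/(e-1),e]$. We do not determine its value.

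## Appendix A. Bernoulli portfolios with unknown dependence

Fix integers $m\ge1$ and $L\ge2$, and numbers $\mu_1,\dots,\mu_m>0$. Put $M_l:=\mu_1+\dots+\mu_l$, and assume $M_m\le1$.

Class $j$ consists of $N_j:=L^{2(m-j)}$ takers, each of whom suffers a unit loss with probability $\mu_j/N_j$. Let $n=\sum_jN_j$ and $\Omega=\{0,1\}^n$, and let $\mathcal P$ be the set of all laws with these marginals. The aggregate loss $S$ is the number of claims.

LEMMA A.1. *Let $w_1,\dots,w_m\ge0$ satisfy $w_1+\dots+w_l\le M_l$ for all $l$. Then some $P\in\mathcal P$ has $P(S=N_k)\ge w_k/N_k$ for all $k$. In particular, for every function $u\ge0$,*

$$\mathcal E\,u(S)\ge\sum_{k=1}^mw_k\,\frac{u(N_k)}{N_k}. \tag{A.1}$$

*Proof.* For $k=1,\dots,m$ in turn, take the amount $w_k$ from what is left of $\mu_1,\dots,\mu_k$. The hypothesis makes this possible. Assign the final remainder of $\mu_l$ to the index $k=l$. We obtain numbers $\kappa_{lk}\ge0$, for $l\le k$, with $\sum_k\kappa_{lk}=\mu_l$ and $\sum_l\kappa_{lk}\ge w_k$.

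For each pair $l\le k$, with probability $\kappa_{lk}/N_k$ let the set of claimants be a uniformly chosen subset of class $l$ of size $N_k\le N_l$. These probabilities add up to at most $M_m\le1$. With the remaining probability there is no claim. A member of class $l$ then has a claim with probability $\sum_k\kappa_{lk}/N_l=\mu_l/N_l$. ∎

For a contract $I\in\mathcal I$ on such a portfolio, we denote the retained fractions by

$$a_k:=1-I(N_k)/N_k\in[0,1]. \tag{A.2}$$

## Appendix B. A lemma on increasing functions

LEMMA B.1. *Let $\eta,\gamma$ be increasing functions from an interval to $[0,\infty]$ such that $\sigma:=\min\{\eta,\gamma\}$ is finite. Then there are increasing functions $\alpha,\beta\ge0$ and a Borel function $a$ with values in $[0,1]$ such that*

$$\alpha+\beta=\tfrac43\sigma,\qquad a\eta\le\alpha,\qquad(1-a)\gamma\le\beta,$$

*with the convention $0\cdot\infty=0$.*

*Proof.* Put $\tau:=4\sigma/3$. Where $\gamma>\tau$, and hence $\eta=\sigma$, let

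$$A:=\eta\,\frac{\gamma-\tau}{\gamma-\eta},$$

read as $\eta$ if $\gamma=\infty$. Elsewhere let $A:=0$. Define $B$ in the same way with $\eta$ and $\gamma$ interchanged.

Then $0\le A,B\le\sigma$. The inequality $(\gamma-2\eta)^2\ge0$ gives $A\le\gamma/3$, and by symmetry $B\le\eta/3$. We claim that for all $x,y$,

$$A(x)+B(y)\le\max\{\tau(x),\tau(y)\}. \tag{B.1}$$

This is clear if one summand vanishes. Otherwise we may assume $x\le y$, by symmetry. Then $B(y)>0$ implies $\gamma(y)=\sigma(y)$, so $A(x)\le\gamma(x)/3\le\sigma(y)/3$. This proves (B.1).

Define

$$\alpha(y):=\sup_x\{A(x)-(\tau(x)-\tau(y))_+\},$$

$$\beta(y):=\tau(y)-\alpha(y)=\inf_x\big\{\max\{\tau(x),\tau(y)\}-A(x)\big\}.$$

Both functions are increasing. Moreover $\alpha\ge A$, and $\beta\ge B$ by (B.1).

Where $\sigma=0$, put $a:=1$ if $\eta=0$ and $a:=0$ otherwise. Where $\sigma>0$, put $a:=\min\{1,\alpha/\eta\}$. It remains to check that $\alpha/\eta+\beta/\gamma\ge1$ on the latter set.

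If $\eta,\gamma\le\tau$, this follows from $\alpha+\beta=\tau$. If $\gamma>\tau$, the function $s\mapsto s/\eta+(\tau-s)/\gamma$ is increasing and equals $1$ at $s=A\le\alpha$. The case $\eta>\tau$ is symmetric. ∎

## References

K. J. Arrow (1963), *Uncertainty and the welfare economics of medical care*, Amer. Econom. Rev. 53, 941–973.

H. Assa (2015), *On optimal reinsurance policy with distortion risk measures and premiums*, Insurance Math. Econom. 61, 70–75.

C. Bernard, C. Blier-Wong, and J.-G. Lauzier (2026), *Optimal robust comonotonic risk sharing under operational constraints*, arXiv:2611.09452.

C. Blier-Wong and J.-G. Lauzier (2026), *Comonotonic improvement under feasibility constraints*, arXiv:2604.24546.

K. Borch (1962), *Equilibrium in a reinsurance market*, Econometrica 30, 424–444.

Yu. A. Brudnyi and N. Ya. Krugljak (1991), *Interpolation Functors and Interpolation Spaces I*, North-Holland, Amsterdam.

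A. Chateauneuf, R.-A. Dana, and J.-M. Tallon (2000), *Optimal risk-sharing rules and equilibria with Choquet-expected-utility*, J. Math. Econom. 34, 191–214.

K. C. Cheung, K. C. J. Sung, and S. C. P. Yam (2014), *Risk-minimizing reinsurance protection for multivariate risks*, J. Risk Insurance 81, 219–236.

M. Chrobak, C. Kenyon, J. Noga, and N. E. Young (2008), *Incremental medians via online bidding*, Algorithmica 50, 455–478.

M. Cwikel (2003), *The K-divisibility constant for couples of Banach lattices*, J. Approx. Theory 124, 124–136.

M. Denuit, J. Dhaene, and C. Y. Robert (2022), *Risk-sharing rules and their properties, with applications to peer-to-peer insurance*, J. Risk Insurance 89, 615–667.

A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki (1994), *Competitive randomized algorithms for nonuniform problems*, Algorithmica 11, 542–571.

S. Kiesel and L. Rüschendorf (2013), *On the optimal reinsurance problem*, Appl. Math. (Warsaw) 40, 259–280.

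M. Landsberger and I. Meilijson (1994), *Co-monotone allocations, Bickel–Lehmann dispersion and the Arrow–Pratt measure of risk aversion*, Ann. Oper. Res. 52, 97–106.

M. Ludkovski and L. Rüschendorf (2008), *On comonotonicity of Pareto optimal risk sharing*, Statist. Probab. Lett. 78, 1181–1188.

T. Mao, R. Wang, and Q. Wu (2023), *Model aggregation for risk evaluation and robust optimization*, arXiv:2201.06370.

T. Strzalecki and J. Werner (2011), *Efficient allocations under ambiguity*, J. Econom. Theory 146, 1173–1194.
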